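# Decentralized Newton Method with Optimal Rate at the Communication Cost of One Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized Newton methods need few iterations, but each iteration averages $d\times d$ matrices over the network. We show that the optimal second-order rate can be reached while the curvature information exchanged over the whole run amounts to about one Hessian. Let the global objective be convex with $L_2$-Lipschitz Hessian, let $D$ bound the distance to a solution, and let $N=\lceil(L_2D^3/\varepsilon)^{2/7}\rceil$. Our randomized method finds an $\varepsilon$-solution with $\tilde O(N)$ consensus calls. Together these calls average $\tilde O(d^2+dN)$ scalars of logarithmic bit length, compared with $d^2N$ for known methods of this rate. On a static graph, $\tilde O(d+\mathrm{diam}\cdot N)$ rounds of vector-size messages suffice. The local objectives need not be similar or convex. We obtain the same guarantee, with the corresponding optimal $N$, under a Lipschitz third derivative and under quasi-self-concordance. The method also runs on $\tilde O(d^2+dN)$ function values taken in $\tilde O(N)$ parallel batches.

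## I. Introduction

A network of $m$ agents, whose links may change from round to round, has to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. Two costs matter: the number of rounds and the number of scalars sent over a link. Second-order methods lower the first and raise the second. We ask whether this trade-off is necessary.

In this section $L_1$ and $L_2$ are Lipschitz constants of $\nabla f$ and $\nabla^2f$, and $N=\lceil(L_2D^3/\varepsilon)^{2/7}\rceil$.

**First order methods.** Accelerated gradient descent needs $O(\sqrt{L_1D^2/\varepsilon})$ averagings of vectors; see [2, 3] for optimal decentralized schemes. Cutting-plane methods [4] need $\tilde O(d)$ gradients. Their traffic is only $\tilde O(d^2)$, but their number of rounds grows linearly with the dimension.

**Non-distributed Newton.** Cubic regularization [5] takes $O(\varepsilon^{-1/2})$ iterations, and its accelerated form [6] takes $O(\varepsilon^{-1/3})$. Monteiro–Svaiter acceleration [7–9] takes $O(N)$. In high dimension this is optimal [10], up to logarithms even for randomized methods [11].

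**Lazy and compressed Hessians.** A Hessian can be reused for several steps [12]. The bounds of [13] show that a deterministic method with $R$ iterations and $h$ Hessians needs $hR^6\gtrsim N^7$, and that this is tight up to logarithms. Hence the optimal rate forces $\tilde\Omega(N)$ Hessians, and $\tilde O(1)$ Hessians force the rate $\varepsilon^{-1/3}$. Hessian compression gives fast local rates [14] and a global $O(\varepsilon^{-1/2})$ bound [15]. Similarity of the local Hessians allows one to avoid exchanging them, at the price of a first-order term in the rate [16, 17].

**Decentralized Newton.** Agafonov et al. [1] run consensus on gradients and Hessians over time-varying graphs and recover the rates of [5, 6]. Hessian tracking is analyzed in [18]. The general method of [1] sends $d^2$ scalars per round in every iteration, and its accelerated analysis assumes bounded iterates. Reducing this traffic and removing this assumption are both left open in [1].

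**Our contribution.** Up to logarithms, we obtain the rounds of the optimal Newton method and the traffic of cutting planes simultaneously.

| Method | Consensus calls | Scalars averaged in total |
|---|---|---|
| Accelerated gradient | $\sqrt{L_1D^2/\varepsilon}$ | $d\sqrt{L_1D^2/\varepsilon}$ |
| Cutting planes [4] | $d$ | $d^2$ |
| Decentralized Cubic Newton [1] | $N^{7/4}$ | $d^2N^{7/4}$ |
| Lazy Hessians [13] | $N^{7/6}$ | $d^2+dN^{7/6}$ |
| Optimal Newton [8, 9] | $N$ | $d^2N$ |
| **This paper** | $N$ | $d^2+dN$ |

*Table 1. Convex case, logarithms omitted. Non-distributed methods are run with accurate consensus. Cutting planes are preferable if $N>d$. Otherwise the last entry is $O(d^2)$.*

- Theorem 1 shows that the optimal rate needs only $\tilde O(d+d^2/N)$ linear measurements of the derivatives per iteration.
- Theorem 2 gives the resulting bounds for time-varying and static networks, with finite-precision messages. The iterates are proved to be bounded.
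- Corollaries 1–3 treat strongly convex problems, generalized linear models and derivative-free optimization.

The proof rests on a dichotomy at the threshold $k\approx d/\sqrt N$. If the Hessian has effective dimension below $k$, the Newton system can be solved from a two-sided $O(k)\times O(k)$ sketch. This costs about $d^2/N$ scalars. If the effective dimension is above $k$, convexity turns the curvature into information about the position of the solution. About $d/N$ vectors, again $d^2/N$ scalars, then raise the log-determinant of the proximal metric by $\Omega(d/N)$. That can happen only $\tilde O(N)$ times.

Several ingredients are borrowed. Acceleration with steps of bounded length is from [19], and momentum damping is from [8]. Log-determinant potentials for growing metrics are familiar from the Online Newton Step [20]. Nested sketched preconditioners appear in [21], and chains of halved regularizers in [22]. Our contribution is the dichotomy above and the resulting bound.

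**Organization.** Section II fixes the model. Section III constructs one step, and Section IV accelerates it. Section V covers implementation. The proofs are in the Appendix.

## II. Problem setup and notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_M^2=u^\top Mu$, and
$$\mathcal B(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle .$$

**Assumption 1.** Each $f_i$ is twice continuously differentiable. The average $f$ is convex and has a minimizer $x^*$ with $\|x^*-x^0\|\le D$. We put $f^*=f(x^*)$.

**Assumption 2.** For all $i$ we have $\|\nabla f_i(x^0)\|\le L_1D$, and $\|\nabla^2f_i(x)\|\le L_1$ whenever $\|x-x^0\|\le4D$.

The constant $L_1$ will appear only inside logarithms.

**Consensus routine.** We use the network model of [1].

**Assumption 3.** The mixing matrix $W^j$ of round $j$ is nonnegative, doubly stochastic and compatible with the graph of that round. For some integer $\tau\ge1$ and some $\lambda\in(0,1)$, every $j$ and every $u\in\mathbb R^m$ with mean $\bar u$ satisfy
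$$\|W^{j+\tau-1}\cdots W^ju-\bar u\mathbf 1\|\le(1-\lambda)\|u-\bar u\mathbf 1\|.$$

The agents know $x^0$ and the scalar parameters, and they share a random string. Local arithmetic is exact. Messages have finitely many bits.

**Smoothness assumptions.** One condition covers all the classes we consider.

**Definition 1.** The function $f$ is *$(r,\gamma)$-stable* if, whenever $\|y-x\|\le r$,
$$\pm\big(\nabla^2f(y)-\nabla^2f(x)\big)\preceq\frac{\|y-x\|}{r}\big(\nabla^2f(x)+\gamma I\big).\tag{2}$$
An integer $N\ge1$ is *admissible* if $f$ is $(DN^{-3/2},\,\varepsilon N^2/D^2)$-stable.

**Lemma 1.** *Let $f$ be convex. An integer $N\geq1$ is admissible in each of the following cases.*

*(a) $\nabla^2f$ is $L_2$-Lipschitz and $N\ge(L_2D^3/\varepsilon)^{2/7}$.*

*(b) $\nabla^3f$ is $L_3$-Lipschitz and $N\ge(L_3D^4/\varepsilon)^{1/5}$.*

*(c) $|\nabla^3f(x)[u,v,v]|\le L_{\rm q}\|u\|\,v^\top\nabla^2f(x)v$ for all $x,u,v$, and $N\ge(2L_{\rm q}D)^{2/3}$.*

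Cases (b) and (c) give the rates of [23] and [19], which use full Hessians.

**Queries.** A *query* at a point $x$ asks for a list of numbers of the form $\langle u,\nabla f(x)\rangle$ or $\langle u,\nabla^2f(x)v\rangle$ with $\|u\|,\|v\|\le1$. Its *size* is the length of the list. Thus a gradient or a Hessian–vector product has size $d$. Each number is returned with an error of at most $\delta$, which may be any function of the queries made so far. The exact answers are linear in $f$, so one averaging answers a query.

**Normalization and parameters.** We replace $f_i(x)$ by $f_i(x^0+Dx)/\varepsilon$. Then $x^0=0$, $D=\varepsilon=1$, and $L_1$ becomes $L=L_1D^2/\varepsilon$. We may assume $L\ge2$. The precision $\delta$ refers to these units. For an admissible $N$ and a failure probability $p\in(0,1)$, put
$$\Gamma=\frac{dNL}{p},\qquad \ell=\lceil C_1\ln\Gamma\rceil,\qquad r=N^{-3/2},\qquad \rho=\frac r{40},$$
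$$k=\lceil d/\sqrt N\rceil+\ell,\qquad n=\lceil d/N\rceil+\ell .$$
Here $C_1$ is a large absolute constant. The letters $c,C$ denote positive absolute constants that do not depend on $C_1$. The symbol $\tilde O$ hides powers of $\ln(\Gamma m\tau/\lambda)$. Note that $f$ is $(r,\gamma)$-stable for every $\gamma\ge N^2$.

## III. Sketched Proximal Newton Step

**Curvature gives a global lower bound.** The Hessian at $x$ describes $f$ only within distance $r$. Nevertheless, a fraction of its large eigenvalues remains in a lower model much farther away.

**Lemma 2.** *Let $f$ be convex and $(r,\gamma)$-stable with $\gamma>0$. Let $H=\nabla^2f(x)$ and $R\ge r$. If $\|u-x\|\le R$, then*
$$\mathcal B(u,x)\ge\frac r{8R}\,(u-x)^\top H(H+\gamma I)^{-1}H\,(u-x).$$

**Newton systems from a two-sided sketch.** For $A\succeq0$, define the effective dimension
$$d_\sigma(A)=\|A(A+\sigma I)^{-1}\|_F^2 .$$
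We say that a matrix $X$ *can be applied with $j$ products* if the following holds for every constant $a$. Provided $\delta\le\Gamma^{-a'}$ for a suitable constant $a'$, one can compute $Xu$ for any $u$, with error at most $\Gamma^{-a}\|u\|$, from $O(j)$ Hessian–vector queries.

**Lemma 3.** *Let $0\preceq A\preceq LI$ be a Hessian available through queries. Let $1\le\sigma\le\Gamma^{O(1)}$ and $d_\sigma(A)\le32k$. Draw standard Gaussian matrices $S_1\in\mathbb R^{d\times s_1}$ and $S_2\in\mathbb R^{d\times s_2}$ with suitable $s_1,s_2=O(k)$, and query $S_2^\top AS_1$. With probability at least $1-4e^{-c\ell}$, the matrix $(A+\sigma I)^{-1}$ can then be applied with $\ell^2$ products.*

The $d\times s_1$ matrix $AS_1$ is never communicated. Sending it would cost an extra factor $\sqrt N$.

**The Method.** Algorithm 1 follows the minimizers of $f(x)+\frac\sigma2\|x-y\|_M^2$ while halving $\sigma$. It stops when $\sigma$ reaches its target, when the step becomes long, or when the effective dimension becomes too large for the sketch.

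> **Algorithm 1.** $\mathrm{Step}(y,M,\gamma)$
>
> Put $F(h)=f(y+M^{-1/2}h)$ and $h'=0$. Let $\sigma=2^J\gamma$, where $J\ge0$ is the least integer with $\sigma\ge60L\sqrt d\,N^{3/2}$. Repeat:
>
> 1. Let $A'=\nabla^2F(h')$ and $P=A'+\sigma I$. Sketch $A'$ as in Lemma 3, with fresh randomness.
> 2. Starting from $h'$, make $O(\ell)$ iterations $h\leftarrow h-P^{-1}(\nabla F(h)+\sigma h)$.
> 3. Let $A=\nabla^2F(h)$. Draw a standard Gaussian $\Xi\in\mathbb R^{d\times n}$. Starting from $Y=0$, make $O(\ell)$ iterations $Y\leftarrow Y-P^{-1}\big((A+\sigma I)Y-A\Xi\big)$.
> 4. Put $x=y+M^{-1/2}h$ and use the first case that applies.
>    - *Full step:* if $\sigma=\gamma$, return $(x,\sigma,V=0)$.
>    - *Long step:* if $\|h\|>\rho$, return $(x,\sigma,V=0)$.
>    - *Curved step:* if $\|Y\|_F^2>nk$, return $(x,\sigma,V)$ with $V=M^{1/2}Y/(8n^{1/2}N^{1/4})$.
>    - Otherwise set $h'\leftarrow h$ and $\sigma\leftarrow\sigma/2$.

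The matrices $A$ and $P^{-1}$ are applied through queries, to all $n$ columns in parallel.

**Analysis.** The next lemma collects everything the outer method needs.

**Lemma 4.** *Let $\|y\|\le2$, $M\succeq I$ and $N^2\le\gamma\le2LN^2$. Let $\eta=\Gamma^{-a}$ for a constant $a$, and suppose $\eta\le\rho$ and $\eta^2\|M\|\le1$. For suitable iteration counts and $\delta=\Gamma^{-O(1)}$, Algorithm 1 makes $O(\ell^4)$ queries of size $O(dn+k^2)$. With probability at least $1-\Gamma^Ce^{-c\ell}$, the point $x$ and all query points lie within $r/8$ of $y$, and*
$$\|\nabla f(x)+\sigma M(x-y)\|\le\eta\|M\|^{1/2},\tag{3}$$
$$\|V^\top(x^*-x)\|^2\le\frac{2N}{\sigma}\,\mathcal B(x^*,x)+\eta^2\|M\|.\tag{4}$$
*On the same event, a curved step satisfies*
$$\|V\|^2\le CL^2d,\qquad \ln\det(M+VV^\top)\ge\ln\det M+\frac{cd}{N}.\tag{5}$$
*The constants $c,C$ do not depend on $a$.*

## IV. Accelerated Sketched Newton

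The outer method works in epochs, each of which halves an upper bound $\Delta$ on the optimality gap. An epoch has
$$T=\lceil C_2N\ln\Gamma\rceil+6404N$$
iterations, where $C_2$ is an absolute constant.

> **Algorithm 2.** Accelerated Sketched Newton
>
> Set $w=0$. For $\Delta=2^{\lceil\log_2L\rceil},\dots,4,2$:
>
> 1. Set $w_0=w$, $z_0=0$, $M_0=I$ and $\gamma=\Delta N^2$.
> 2. For $t=0,\dots,T-1$:
>    - $y_t=(1-\frac1N)w_t+\frac1Nz_t$;
>    - $(x_t,\sigma_t,V_t)=\mathrm{Step}(y_t,M_t,\gamma)$ and $\omega_t=\gamma/\sigma_t$;
>    - $w_{t+1}=(1-\omega_t)w_t+\omega_tx_t$;
>    - $\hat z_t=z_t+N(x_t-y_t)$;
>    - $z_{t+1}=\arg\min_{\|u\|\le1}\big\{\|u-\hat z_t\|_{M_t}^2+\|V_t^\top(u-x_t)\|^2\big\}$;
>    - $M_{t+1}=M_t+V_tV_t^\top$.
> 3. Set $w=\sum_{t<T}\omega_tw_t\big/\sum_{t<T}\omega_t$.
>
> Return $w$. Abort if a query point ever has norm above $3$.

**Convergence Guarantees and Proof Sketch.** We use the potential
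$$E_t=f(w_t)-f^*+\frac\Delta2\|z_t-x^*\|_{M_t}^2 .$$
Enlarging the metric increases $E_t$. By (4), the increase is paid for by the Bregman term that the usual analysis of acceleration discards.

**Lemma 5 (Descent Lemma).** *Suppose that iteration $t$ satisfies (3), (4), $\|x_t-y_t\|\le r/8$ and $\eta\|M_t\|^{1/2}\le1/(8T)$. Then*
$$E_{t+1}\le E_t-\frac{\omega_t}{N}\big(f(w_t)-f^*\big)-\frac\gamma2\|x_t-y_t\|_{M_t}^2+\frac{\Delta}{2T}.$$

This bounds the number of long steps by $O(N)$. The determinant estimate (5) bounds the number of curved steps by $O(N\ln\Gamma)$. The remaining steps are full, and $4N$ of them halve the gap.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N$ be admissible. There is a precision $\delta=\Gamma^{-O(1)}$ at which Algorithm 2 returns an $\varepsilon$-solution of (1) with probability at least $1-p$. It makes $O(N\ell^6)$ queries, each of size $O(d^2/N+d\ell+\ell^2)$. In particular, the total size of its queries is*
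$$\tilde O(d^2+dN).$$

A query can be answered from one second-order oracle call. By [11], the number of queries in cases (a) and (b) of Lemma 1 is therefore optimal in high dimension, up to logarithms.

## V. Implementation Aspects

**Communication complexity.** The agents round their local answers to a common grid and compute the sum exactly. They then hold identical iterates, so no disagreement terms arise.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $N$ be admissible. Suppose each message may carry $b\ge d$ scalars of $O(\ln(\Gamma m\tau/\lambda))$ bits. With probability at least $1-p$, all agents obtain the same $\varepsilon$-solution at the following cost.*

*(a) On a time-varying network, it takes*
$$\tilde O\Big(\frac\tau\lambda\Big(N+\frac{d^2}{b}\Big)\Big)\ \text{rounds and}\ \ \tilde O\Big(\frac\tau\lambda\,(d^2+dN)\Big)\ \text{bits per link.}$$

*(b) On a static graph of diameter $\mathrm{diam}\ge1$, it takes*
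$$\tilde O\Big(\mathrm{diam}\cdot N+\frac{d^2}{b}\Big)\ \text{rounds and}\ \ \tilde O(d^2+dN)\ \text{bits per link.}$$

For a Lipschitz Hessian and $b=d$, part (b) gives $\tilde O\big(d+\mathrm{diam}\cdot\lceil(L_2D^3/\varepsilon)^{2/7}\rceil\big)$ rounds. The restriction to vector-size messages costs only the additive term $d$.

**Corollary 1 (Strongly convex case).** *If $f$ is $\mu$-strongly convex with $L_2$-Lipschitz Hessian, the bounds of Theorem 2 hold with $N=\lceil(8L_2D/\mu)^{2/7}\rceil$.*

The accelerated method of [1] has exponent $1/3$ here, sends full Hessians, and uses an assumed bound on the trajectory in place of $D$.

**Generalized linear models.** The vector implementation in [1] starts by sending the local datasets to neighbors. Here no such step is needed.

**Corollary 2.** *Let $f_i(x)=\sum_j\varphi_{ij}(a_{ij}^\top x)$ with $|\varphi_{ij}'''|\le\varphi_{ij}''$, as in logistic regression. Then Theorem 2 holds with $N=\lceil(2D\max_{i,j}\|a_{ij}\|)^{2/3}\rceil$, and $\varepsilon$ enters only through logarithms.*

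**Function values.** Each scalar in a query is a finite difference, up to a small error.

**Corollary 3.** *Under the conditions of Theorem 1, an $\varepsilon$-solution can be found with probability at least $1-p$ from $\tilde O(d^2+dN)$ values of $f$, requested in $\tilde O(N)$ parallel batches. Values accurate to $\varepsilon\Gamma^{-O(1)}$ suffice.*

For comparison, the cutting-plane approach of [24] uses $\tilde O(d^2)$ values but on the order of $d$ sequential stages. Finite-difference versions of [8, 9] use $\tilde O(N)$ batches but $\tilde O(d^2N)$ values.

## VI. Conclusion and Discussion

The optimal second-order rate needs fresh Hessian information throughout the run [13]. We have shown that a fraction $\tilde O(1/N)$ of a Hessian per iteration is enough, in addition to polylogarithmically many vectors.

We prove no lower bound for arbitrary protocols. The term $d^2$ is known to be unavoidable for quadratics in two restricted models. One-round protocols need $\Omega(d^2)$ bits [25], and matrix–vector algorithms need $\tilde\Omega(d)$ products at polynomial condition number [26]. We have not optimized the logarithmic factors or the local computation. The method also relies on shared randomness and on known problem parameters.

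## References

[1] A. Agafonov, A. Novitskii, A. Rogozin, Y. Sokolov, D. Kamzolov, A. Dyakonov, M. Takáč, A. Gasnikov. Decentralized inexact cubic Newton method with consensus procedure. arXiv:2605.21169, 2026.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[3] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.

[4] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program., 1996.

[5] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Math. Program., 2006.

[6] Y. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. Math. Program., 2008.

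[7] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

[8] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.

[9] D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.

[10] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program., 2019.

[11] A. Garg, R. Kothari, P. Netrapalli, S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. NeurIPS, 2021.

[12] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.

[13] X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

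[14] M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. ICML, 2022.

[15] Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate. arXiv:2612.38597, 2026.

[16] A. Daneshmand, G. Scutari, P. Dvurechensky, A. Gasnikov. Newton method over networks is fast up to the statistical precision. ICML, 2021.

[17] Y. Sokolov, M. Mashtaler, A. Gasnikov, M. Takáč, D. Kamzolov, A. Agafonov. Application of optimal inexact second-order acceleration to distributed stochastic optimization under statistical similarity. arXiv:2609.21878, 2026.

[18] W. Hu, P. Xie, Y.-X. Yuan, L. Zhang. Distributed gradient-regularized Newton method: scheduled consensus and $O(\varepsilon^{-1})$ global iteration complexity. arXiv:2605.19396, 2026.

[19] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

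[20] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Mach. Learn., 2007.

[21] M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA, 2025.

[22] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.

[23] Y. Nesterov. Inexact high-order proximal-point methods with auxiliary search procedure. SIAM J. Optim., 2021. See also: Superfast second-order methods for unconstrained convex optimization. J. Optim. Theory Appl., 2021.

[24] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[25] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[26] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

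[27] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

## Appendix: Proofs

The only external result we use is the following form of the Gaussian sample covariance bound of [27].

**Fact.** *Let $X$ be a fixed matrix with $d$ columns and $\|X\|\le1$. Let $S\in\mathbb R^{d\times s}$ be standard Gaussian, let $t\ge1$, and put $\upsilon=(\|X\|_F^2+t)/s$. With probability at least $1-e^{-t}$,*
$$\big\|X\big(\tfrac1sSS^\top-I\big)X^\top\big\|\le C(\sqrt\upsilon+\upsilon).\tag{6}$$
*On this event $\|XS\|^2\le C(s+\|X\|_F^2+t)$.*

We always take $t=c\ell$ with a small absolute $c\le1$, and we take $C_1$ large enough that $t\ge1$. Probabilities are conditional on everything that precedes the draw in question.

### A. Proofs for the Sketched Proximal Newton Step

**Proof of Lemma 1.** Let $y=x+se$ with $\|e\|=1$ and $0\le s\le r$, and put $H=\nabla^2f(x)\succeq0$.

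(a) We have $\pm(\nabla^2f(y)-H)\preceq L_2sI$. So $f$ is $(r,L_2r)$-stable.

(b) This is Nesterov's argument [23]. Put $T_e=\nabla^3f(x)[e]$. Taylor's formula and $\nabla^2f(x\mp re)\succeq0$ give $\pm rT_e\preceq H+\frac12L_3r^2I$. Therefore
$$\pm(\nabla^2f(y)-H)\preceq\pm sT_e+\tfrac12L_3s^2I\preceq\tfrac sr(H+L_3r^2I),$$
and $f$ is $(r,L_3r^2)$-stable.

(c) Grönwall's inequality gives $e^{-L_{\rm q}s}H\preceq\nabla^2f(y)\preceq e^{L_{\rm q}s}H$. If $2L_{\rm q}r\le1$, then $e^{L_{\rm q}s}-1\le2L_{\rm q}s\le s/r$. So $f$ is $(r,0)$-stable.

Stability is preserved when $\gamma$ increases. Substituting $r=DN^{-3/2}$ gives the three claims. ∎

**Proof of Lemma 2.** Put
$$e=u-x,\qquad P=H+\gamma I,\qquad q=P^{-1}He,\qquad \beta^2=\|q\|_P^2=q^\top He .$$
The claim is that $\mathcal B(u,x)\ge r\beta^2/(8R)$.

We have $\|q\|\le\min\{R,\beta/\sqrt\gamma\}$. Since $e-q=\gamma P^{-1}e$, we also have $\|e-q\|_P\le\sqrt\gamma R$. Let $v=\alpha q$ with $\alpha=r/(4R)$. Then $\|v\|\le r$ and $\|e-v\|_P\le\beta+\sqrt\gamma R$.

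Convexity, used at $x+v$ and then at $x$, gives
$$f(u)\ge f(x)+\langle\nabla f(x),v\rangle+\langle\nabla f(x+v),e-v\rangle .$$
Hence $\mathcal B(u,x)\ge v^\top\bar H(e-v)$, where $\bar H=\int_0^1\nabla^2f(x+sv)\,ds$. By (2), $\pm(\bar H-H)\preceq\frac{\|v\|}{2r}P$. It follows that
$$\begin{aligned}\mathcal B(u,x)&\ge v^\top H(e-v)-\frac{\|v\|}{2r}\|v\|_P\|e-v\|_P\\&\ge(\alpha-\alpha^2)\beta^2-\frac{\alpha^2\beta}{2r}\,\|q\|\,(\beta+\sqrt\gamma R).\end{aligned}$$
The two bounds on $\|q\|$ give $\|q\|(\beta+\sqrt\gamma R)\le2R\beta$. Since $R\ge r$,
$$\mathcal B(u,x)\ge\Big(\alpha-\frac{2\alpha^2R}{r}\Big)\beta^2=\frac{r\beta^2}{8R}.\qquad∎$$

**Proof of Lemma 3.** *Two rules for inexact products.* The matrix $A$ can be applied with one product, because the query in direction $u/\|u\|$ gives $Au$ with error at most $\sqrt d\,\delta\|u\|$.

First, suppose a bounded number of matrices have norms $\Gamma^{O(1)}$ and can be applied with $j$ products. By the triangle inequality, so can their sums and products.

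Second, let $X,Q\succeq I$ have norms $\Gamma^{O(1)}$ and satisfy $\frac12Q\preceq X\preceq3Q$. If $X$ and $Q^{-1}$ can be applied with $j$ products, then $X^{-1}$ can be applied with $j\ell$ products.

To prove the second rule, start from $u=0$ and iterate $u\leftarrow u-\frac13Q^{-1}(Xu-v)$. The exact iteration contracts $e=\|u-X^{-1}v\|_Q$ by the factor $5/6$. For any constant $a_1$, a step can be computed with $Q$-norm error at most $\Gamma^{-a_1}(\|u\|+\|v\|)$. Since $\|u\|\le e+\|v\|$, the next error satisfies
$$e^+\le\big(\tfrac56+\Gamma^{-a_1}\big)e+2\Gamma^{-a_1}\|v\| .$$
Initially $e\le\Gamma^{O(1)}\|v\|$. For large $a_1$, therefore, $O(\ell)$ steps reach any prescribed accuracy $\Gamma^{-a}\|v\|$.

*The preconditioners.* Put
$$B=A/\sigma,\qquad U=BS_1/\sqrt{s_1},\qquad Z=S_2^\top U/\sqrt{s_2},\qquad Q=I+UU^\top .$$
The matrix $X=(I+B^2)^{-1/2}B$ has $\|X\|\le1$ and $\|X\|_F^2\le2d_\sigma(A)\le64k$. If $s_1$ is a large constant multiple of $k$, then (6) gives $\pm(UU^\top-B^2)\preceq\frac14(I+B^2)$. Also $I+B^2\preceq(I+B)^2\preceq2(I+B^2)$. Thus
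$$\tfrac45Q\preceq(I+B)^2\preceq\tfrac83Q.\tag{7}$$

Next apply (6) to $S_2$ and the orthogonal projector onto the range of $U$. If $s_2$ is a large constant multiple of $s_1$, we get $\pm(Z^\top Z-U^\top U)\preceq\frac14U^\top U$. Two more applications, with $X=I$, give $\|S_1\|,\|S_2\|\le\Gamma^{O(1)}$.

For small $\delta$, the measured matrix $\tilde Z$ then satisfies $\|\tilde Z^\top\tilde Z-Z^\top Z\|\le\frac14$. So the explicitly known matrix $Q'=I+\tilde Z^\top\tilde Z$ satisfies
$$\tfrac45Q'\preceq I+U^\top U\preceq\tfrac43Q'.\tag{8}$$

*The solver.* The matrices $U$ and $U^\top$ can be applied with one product. By (8) and the second rule, $(I+U^\top U)^{-1}$ can be applied with $\ell$ products. The same then holds for
$$Q^{-1}=I-U(I+U^\top U)^{-1}U^\top .$$
By (7) and the second rule, $(I+B)^{-2}$ can be applied with $\ell^2$ products. Finally, $(A+\sigma I)^{-1}=\sigma^{-1}(I+B)(I+B)^{-2}$. ∎

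**Proof of Lemma 4.** Since $M\succeq I$, the function $F$ is convex and $(r,\gamma)$-stable, and $\nabla^2F(h)\preceq LI$ for $\|h\|\le r/8$. For the same reason, a query for $F$ is a query for $f$ of the same size and precision.

There are $O(\ln\Gamma)$ levels $\sigma$. Each uses one sketch of size $O(k^2)$ and $O(\ell^3)$ queries of size at most $dn$. This gives the stated cost.

We show by induction that every level starts with
$$\|h'\|\le\rho,\qquad\|\nabla F(h')+\sigma h'\|\le2\sigma\rho,\qquad d_\sigma(A')\le32k.\tag{9}$$
At the first level,
$$\|\nabla F(0)\|\le L\|y-x^*\|\le3L\le2\sigma\rho,\qquad d_\sigma(A')\le dL^2/\sigma^2\le1 .$$
Now assume (9) at some level. Lemma 3 applies, and we condition on its success.

*Line 2.* If $\|h\|\le r/8$, then $\|h-h'\|\le r/4$. Stability and $\gamma\le\sigma$ give
$$\pm(\nabla^2F(h)-A')\preceq\tfrac14P.\tag{10}$$
So $\Phi(h)=h-P^{-1}(\nabla F(h)+\sigma h)$ is a $\frac14$-contraction in the $P$-norm on this ball.

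Because $5\rho=r/8$, the ball contains
$$\mathcal K=\{h:\|h-h'\|_P\le4\sqrt\sigma\rho\}.$$
By (9), $\|\Phi(h')-h'\|_P\le2\sqrt\sigma\rho$. Hence $\Phi$ maps $\mathcal K$ into the concentric $P$-ball of radius $3\sqrt\sigma\rho$.

Iterates computed with small enough errors therefore stay in $\mathcal K$. They approach the fixed point geometrically, up to $4/3$ times the $P$-norm error of one step. All scales involved lie between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$. After $O(\ell)$ iterations we thus have
$$\|h\|\le r/8,\qquad\|\nabla F(h)+\sigma h\|\le\eta.\tag{11}$$
This proves the claim on the location of $x$ and of the query points. It also proves (3), because $\nabla f(x)+\sigma M(x-y)=M^{1/2}(\nabla F(h)+\sigma h)$.

*Line 3.* Put $G=A(A+\sigma I)^{-1}$. By (10), the iteration is an affine $\frac14$-contraction in each column, and its fixed point is $G\Xi$. After $O(\ell)$ iterations,
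$$\|Y-G\Xi\|_F\le\eta\le1.\tag{12}$$

Let $\tilde e=M^{1/2}(x^*-x)$. Both $G$ and $\tilde e$ are determined before $\Xi$ is drawn. Apply the Fact to each nonzero row of $G$ and to $(G\tilde e)^\top$, after normalization, and also to $G$ and $I$. Since $n\ge\ell$, with probability at least $1-(d+3)e^{-c\ell}$,
$$\|G\Xi\|_F^2\ge\tfrac n2\,d_\sigma(A),\qquad\|\Xi^\top G\tilde e\|^2\le2n\|G\tilde e\|^2,\tag{13}$$
$$\|G\Xi\|^2\le C\big(n+d_\sigma(A)\big),\qquad\|\Xi\|^2\le C(n+d).\tag{14}$$
From (12) and (13),
$$d_\sigma(A)\le\tfrac2n\big(\|Y\|_F+1\big)^2.\tag{15}$$

*The next level.* Suppose the algorithm continues. Then $\|h\|\le\rho$ and $\sigma/2\ge\gamma\ge1$. By (11),
$$\|\nabla F(h)+\tfrac\sigma2h\|\le\tfrac\sigma2\rho+\eta\le\sigma\rho .$$
Since $\|Y\|_F^2\le nk$, (15) gives $d_{\sigma/2}(A)\le4d_\sigma(A)\le32k$. So (9) holds at the next level. A union bound over the levels gives the stated probability.

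*Proof of (4).* If $V=0$, the claim follows from $\mathcal B\ge0$. Consider a curved step, and let $H=\nabla^2f(x)$, so that $A=M^{-1/2}HM^{-1/2}$. Then
$$\begin{aligned}\sigma M^{1/2}G^2M^{1/2}&\preceq M^{1/2}A(A+\sigma I)^{-1}AM^{1/2}\\&=H(H+\sigma M)^{-1}H\preceq H(H+\gamma I)^{-1}H .\end{aligned}$$
We have $\|x^*-x\|\le4$, so Lemma 2 with $R=4$ yields
$$\|G\tilde e\|^2\le\frac{32N^{3/2}}{\sigma}\,\mathcal B(x^*,x).$$
Using (12), (13) and $\|\tilde e\|^2\le16\|M\|$, we obtain
$$\begin{aligned}\|V^\top(x^*-x)\|^2=\frac{\|Y^\top\tilde e\|^2}{64n\sqrt N}&\le\frac{4n\|G\tilde e\|^2+2\eta^2\|\tilde e\|^2}{64n\sqrt N}\\&\le\frac{2N}\sigma\mathcal B(x^*,x)+\eta^2\|M\| .\end{aligned}$$

*Proof of (5).* The matrix $M^{1/2}G=HM^{-1/2}(A+\sigma I)^{-1}$ has norm at most $L$. By (12) and (14),
$$\|V\|\le\big(L\|\Xi\|+\eta\|M\|^{1/2}\big)/\sqrt n\le CL\sqrt d .$$

Put $s=\|Y\|_F^2/n$. In a curved step $s>k\ge n$. By (15), $d_\sigma(A)\le8s$. By (12) and (14), it follows that $\|Y\|^2\le Cs$. So $\hat V=M^{-1/2}V$ satisfies
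$$\|\hat V\|_F^2=\frac s{64\sqrt N}\ge\frac d{64N},\qquad\frac{\|\hat V\|^2}{\|\hat V\|_F^2}\le\frac Cn\le\frac{CN}d .$$
Apply $\ln(1+u)\ge u/(1+u)$ to each eigenvalue of $\hat V\hat V^\top$. This gives
$$\ln\frac{\det(M+VV^\top)}{\det M}=\ln\det(I+\hat V\hat V^\top)\ge\frac{\|\hat V\|_F^2}{1+\|\hat V\|^2}\ge\frac{d}{(64+C)N}.\qquad∎$$

### B. Proofs for the Accelerated Sketched Newton

**Proof of Lemma 5.** We drop the index $t$ and mark the next iterates with $+$. Put
$$\theta=1/N,\qquad g=\sigma M(y-x),\qquad \mathcal B=\mathcal B(x^*,x).$$

*The function value.* Convexity gives $f(w^+)-f(w)\le\omega(f(x)-f(w))$. Moreover,
$$\begin{aligned}f(x)-f(w)&=(1-\theta)(f(x)-f(w))+\theta(f(x)-f^*)-\theta(f(w)-f^*)\\&\le\langle\nabla f(x),\,x-y+\theta(z-x^*)\rangle-\theta\mathcal B-\theta(f(w)-f^*).\end{aligned}$$
The vector $x-y+\theta(z-x^*)$ has norm at most $3$. Replace $\nabla f(x)$ by $g$ using (3), and note that $\omega\langle g,x-y\rangle=-\gamma\|x-y\|_M^2$. We get
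$$\begin{aligned}f(w^+)-f(w)\le{}&-\gamma\|x-y\|_M^2+\omega\theta\langle g,z-x^*\rangle-\omega\theta\mathcal B\\&-\omega\theta(f(w)-f^*)+3\eta\|M\|^{1/2}.\end{aligned}\tag{16}$$

*The distance.* The point $z^+$ minimizes a nonnegative quadratic with Hessian $2M^+$ over a convex set that contains $x^*$. Hence
$$\|z^+-x^*\|_{M^+}^2\le\|\hat z-x^*\|_M^2+\|V^\top(x^*-x)\|^2 .$$
Expand $\hat z=z+N(x-y)$ and apply (4). Since $\Delta N^2=\gamma$ and $\Delta N/\sigma=\omega\theta$,
$$\begin{aligned}\tfrac\Delta2\|z^+-x^*\|_{M^+}^2\le{}&\tfrac\Delta2\|z-x^*\|_M^2-\omega\theta\langle g,z-x^*\rangle+\tfrac\gamma2\|x-y\|_M^2\\&+\omega\theta\mathcal B+\tfrac\Delta2\eta^2\|M\|.\end{aligned}\tag{17}$$

Add (16) and (17). The inner products and the Bregman terms cancel. Because $\Delta\ge2$, the error terms total at most $\frac3{8T}+\frac\Delta{128T^2}\le\frac\Delta{2T}$. ∎

**Proof of Theorem 1.** *Choice of constants.* Take $c,C$ from (5). Since $NL^2d\le\Gamma^2$, there is an absolute constant $C_2$ such that every $q\ge0$ satisfies
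$$\frac{cq}N\le\ln(1+CqL^2d)\quad\Longrightarrow\quad q\le C_2N\ln\Gamma.\tag{18}$$
This fixes $T$.

Algorithm 1 is called $O(T\ln L)\le\Gamma^{O(1)}$ times, with an exponent independent of $C_1$. Choose $C_1$ so that the failure probabilities in Lemma 4 sum to at most $1/\Gamma\le p$.

Put $\bar M=1+CTL^2d$, and choose the constant $a$ so that
$$\eta=\Gamma^{-a}\le\min\Big\{\rho,\ \frac1{8T\bar M^{1/2}}\Big\}.$$
Lemma 4 then fixes the iteration counts and $\delta$.

*The iterates are bounded.* Consider an epoch that starts with $\|w_0\|\le2$ and $f(w_0)-f^*\le\Delta$. The first epoch does, since $f(0)-f^*\le L/2$.

By construction $\|z_t\|\le1$. As long as the calls succeed, $\|\hat z_t\|\le1+Nr/8\le2$. The identity
$$w_{t+1}=\Big(1-\frac{\omega_t}N\Big)w_t+\frac{\omega_t}N\hat z_t$$
then shows by induction that $\|w_t\|,\|y_t\|\le2$. By (5), $\|M_t\|\le\bar M$. So each successive call satisfies the hypotheses of Lemma 4. With probability at least $1-p$ all calls succeed, and the algorithm does not abort. We work on this event.

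*Counting the steps.* We have $E_0\le\frac32\Delta$ and $E_T\ge0$. Summing Lemma 5 gives
$$\sum_{t<T}\frac{\omega_t}N\big(f(w_t)-f^*\big)+\frac\gamma2\sum_{t<T}\|x_t-y_t\|_{M_t}^2\le2\Delta.\tag{19}$$
A long step contributes more than $\gamma\rho^2/2=\Delta/(3200N)$ to the second term. Hence there are at most $6400N$ long steps.

Let $q$ be the number of curved steps. By (5),
$$\frac{cqd}N\le\ln\det M_T\le d\ln(1+CqL^2d),$$
so (18) gives $q\le C_2N\ln\Gamma$.

At least $4N$ steps are therefore full. They have $\omega_t=1$, so $\sum_t\omega_t\ge4N$. By Jensen's inequality and (19), the output of the epoch satisfies $\|w\|\le2$ and
$$f(w)-f^*\le\frac{2\Delta N}{4N}=\frac\Delta2 .$$
This is the starting condition of the next epoch. After the last epoch the gap is at most $1$, which is $\varepsilon$ in the original units.

*Cost.* There are $O(\ell)$ epochs, each with $O(N\ell)$ calls of $O(\ell^4)$ queries. Every query has size $O(dn+k^2)=O(d^2/N+d\ell+\ell^2)$. ∎

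### C. Proofs for the Implementation

**Proof of Theorem 2.** All agents run Algorithm 2 with the shared random string. To answer a query, agent $i$ evaluates it for $f_i$ and rounds each number to a multiple of $\delta$. The average of the rounded numbers is within $\delta$ of the true answer.

Query points have norm at most $3$, so by Assumption 2 the local answers have magnitude at most $4L$. It therefore suffices to compute exact sums of integers of magnitude at most $K=\lceil4L/\delta\rceil$. All agents then stay in the same state.

(a) Run $u\leftarrow W^ju$ in each coordinate for $\tau J'$ rounds, where
$$J'=\lceil\lambda^{-1}\ln(4m^{3/2}K)\rceil .$$
Without rounding, Assumption 3 puts every entry within $e^{-\lambda J'}\sqrt m\,K\le1/(4m)$ of the mean.

Before each transmission, round the values to multiples of $1/(8m\tau J')$. Stochastic matrices do not increase the maximum norm, so the accumulated error is at most $1/(8m)$. Each agent recovers the exact sum by multiplying its value by $m$ and taking the nearest integer. The transmitted numbers have $O(\ln(\Gamma m\tau/\lambda))$ bits.

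A query of size $s$ thus takes $\tau J'\lceil s/b\rceil$ rounds and $O(\tau J's)$ scalars per link. Summing over the queries of Theorem 1 and using $b\ge d$ proves (a).

(b) Build a breadth-first tree from agent $1$ by flooding, in $O(\mathrm{diam})$ rounds. Split each query into blocks of $b$ numbers. Pipeline the partial sums to the root, and pipeline the totals back. A query of size $s$ takes $O(\mathrm{diam}+s/b)$ rounds and $O(s)$ scalars per link. Summing proves (b). ∎

**Proof of Corollary 1.** We work in the original units. For $j=0,1,\dots$, restart the method from its last output with
$$D_j=2^{-j}D,\qquad\varepsilon_j=\mu D_j^2/8 .$$
The stated $N$ is admissible in every run by Lemma 1(a). By strong convexity, the output of run $j$ lies within $D_{j+1}$ of $x^*$.

For $j\ge1$, the ball of radius $4D_j$ around the new starting point lies within $D+5D_j\le4D$ of $x^0$. The local gradients at that starting point have norm at most $3L_1D$. So Assumption 2 holds for run $j$ with the constant $3\cdot2^jL_1$.

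After $O(\ln(2+\mu D^2/\varepsilon))$ runs we have $\varepsilon_j\le\varepsilon$. Since $\mu\le L_1$, repeating the method and dividing $p$ among the runs changes only logarithmic factors. ∎

**Proof of Corollary 2.** Each summand satisfies
$$\big|\varphi_{ij}'''\cdot(a_{ij}^\top u)(a_{ij}^\top v)^2\big|\le\|a_{ij}\|\,\|u\|\,\varphi_{ij}''\cdot(a_{ij}^\top v)^2 .$$
So Lemma 1(c) applies with $L_{\rm q}=\max_{i,j}\|a_{ij}\|$. ∎

**Proof of Corollary 3.** Let $\|x\|\le3$, $\|u\|,\|v\|\le1$ and $0<s\le r/2$. The quotient $(f(x+su)-f(x))/s$ is within $Ls/2$ of $\langle u,\nabla f(x)\rangle$. The quotient
$$\frac{f(x+su+sv)-f(x+su)-f(x+sv)+f(x)}{s^2}$$
is an average of $\langle u,\nabla^2f(\cdot)v\rangle$ over points within $2s$ of $x$. By (2), it is within $2s(L+N^2)/r$ of $\langle u,\nabla^2f(x)v\rangle$.

Choose $s=\Gamma^{-O(1)}$ so that both errors are at most $\delta/2$, and request the values with precision $\delta s^2/8$. Then each query is answered by one batch with at most four values per scalar, and Theorem 1 applies. ∎
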